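# The Price of Uncoupled Forecasts in the Smart Grid Learning Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we study the learning game of Le Cadre and Bedo, in which a provider books energy from $K$ producers and is penalized for unmet demand. To avoid randomizing over exponentially many forecast vectors, they split the provider into uncoupled entities. We determine what any such splitting costs as $K$ grows, when production forecasts lie on a fixed finite uniform grid, the state is observed after each period, and Nature can react to the past.

If the entities share a random signal with $m=o(K)$ values, the worst-case regret per period is at least $(\kappa-o(1))\sqrt K$, for an explicit $\kappa>0$. Under a condition on the parameters, this constant is attained with no signal at all. The condition holds when the largest production level is at most twice the smallest and the provider's market share is at most 41%. If $m/K\to\infty$, the optimal regret per period drops to $o(\sqrt K)$. However, for rational parameters and unless NP ⊆ BPP, no polynomial time learner reaches $o(\sqrt K)$ within a polynomial horizon, even against i.i.d. productions.

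**Keywords:** Distributed Learning; Regret; Lower Bounds; Shared Randomness

## 1 Introduction

Le Cadre and Bedo [11] model the smart grid as a repeated game between producers, providers and end users. At each period, a provider forecasts the needs of his microgrid and the outputs of $K$ producers. These forecasts determine his price and his orders. The analysis starts from the existence of a Hannan consistent strategy for each provider [11, Lemma 1].

That strategy randomizes over a set whose size is exponential in $K$. For this reason, Section 5.1 of [11] replaces the provider by $K+1$ uncoupled entities, each of which draws one forecast. They face a non-oblivious meta-player, who controls needs and productions. We ask how much of Hannan consistency survives this step, with the best possible update rules, and how much coordination is needed to recover it.

We let the entities observe a common random signal with $m$ values before they draw their forecasts. Let $\rho(K,m)$ be the smallest long-run regret per period that they can guarantee. For finite uniform forecast grids and full feedback, we obtain the following results.

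- **Lower bound.** For $m\le c_0K$, we have $\rho(K,m)\ge(\kappa-C(m/K)^{1/6})\sqrt K$, with $\kappa$ given in Equation (4). The construction respects the energy shortage condition of [11]. In particular, for large $K$, no uncoupled scheme is Hannan consistent.
- **Exact constant.** Under Condition (5) on the parameters, an explicit uncoupled algorithm gives $\rho(K,1)\le\kappa\sqrt K+C$. A signal with $o(K)$ values is then worthless to first order.
- **Threshold.** For all $m$, we have $\rho(K,m)\le CK/\sqrt m$. The signal therefore becomes useful when $m$ is of order $K$.
- **Exchange rate.** Under Condition (5), an average budget of $\delta\log_2K$ shared bits per period gives an optimal regret per period of $((1-\delta)_+\kappa+o(1))\sqrt K$.
- **Computation.** For rational parameters and unless NP ⊆ BPP, the order $\sqrt K$ cannot be improved in polynomial time and horizon, however the entities are coupled.

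It is known that a team suffers from being unable to correlate its actions. Von Stengel and Koller [17] study this situation in one-shot games, and Basilico et al. [2] bound the resulting loss over general payoff tables. Linear regret against adaptive adversaries also arises in multi-player bandits [5]. Gossner and Vieille [9] study repeated zero-sum games with a limited supply of entropy. These works do not give the size of the loss for the payoffs of [11], or the size of the signal that removes it.

The closest algorithmic results round the iterates of a convex learner. Lesage-Landry, Taylor and Callaway [12] round independently and bound the error that their algorithm pays at each period. Si Salem et al. [14] obtain multiplicative guarantees for sums of threshold functions by negatively correlated rounding. Our uncoupled algorithm follows the same pattern, with a bias in the rounding that yields the optimal constant. To our knowledge, the matching lower bound over all strategies and the threshold in $m$ are new.

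Three further ideas are borrowed. The meta-player uses the averaging argument for the Gale–Berlekamp switching game [4]. The bound $CK/\sqrt m$ uses the sampling method of Althöfer [1] and of Lipton and Young [13]. The hardness proof follows Charikar, Newman and Nikolov [7] in amplifying set splitting to a discrepancy of order $\sqrt K$, with a colouring step as in [15].

Section 2 presents the model. Section 3 treats a single period, and Section 4 derives the regret bounds. Section 5 deals with polynomial time learners, and Section 6 concludes. The longer proofs are in the Appendix.

### Notations

| Symbol | Meaning |
|---|---|
| $K$ | Number of producers |
| $L,\ \gamma$ | Market share and penalty coefficient of the provider |
| $\mathcal X_e,\ \mathcal X_s$ | Grids of productions and of needs |
| $f=(f_0,\dots,f_K)$ | Forecasts of the needs and of the productions |
| $\omega$ | Needs, productions and rivals' forecasts |
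| $\ell(f,\omega)$ | Provider's loss |
| $\mathcal R(T)$ | External regret after $T$ periods |
| $m$ | Number of values of the shared signal |
| $Z,\ \varphi,\ \Phi$ | Standard Gaussian variable, its density and its distribution function |
| $x_+$ | $\max\{x,0\}$ |

## 2 The model

### 2.1 Description of the agents

The Stackelberg analysis of [11] gives each provider $j$ a penalty coefficient $\gamma_j>0$ and a market share $L(j)\ge0$, with $\sum_jL(j)=1$. We fix a provider $i$ and write $\gamma=\gamma_i$ and $L=L(i)\in(0,1)$.

The forecast sets of [11] are finite. We take the uniform grids
$$\mathcal X_e=\{a,a+h,\dots,b\},\qquad \mathcal X_s=\{0,1,\dots,M\},$$
where $a,h>0$, $b=a+Nh$, $N\ge1$ and $M=\lceil 2bK+\max_j\gamma_j\rceil$. Only $K$, and with it $M$, will grow.

The provider chooses $f\in\mathcal F=\mathcal X_s\times\mathcal X_e^K$. A *state* $\omega$ lists the needs $\nu_0\in\mathcal X_s$, the productions $\nu_1,\dots,\nu_K\in\mathcal X_e$, and numbers $y_1,\dots,y_K\in[a,b]$. Here $y_k$ is the average of the rivals' forecasts of $\nu_k$, weighted by their market shares.

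The provider's price is $p(f_0)=(f_0+\gamma)/2$. His delivery from producer $k$ and his shortfall are
$$D_k(f_k,\omega)=\frac{\nu_kLf_k}{Lf_k+(1-L)y_k},\qquad U(f,\omega)=\nu_0-p(f_0)-\sum_{k=1}^KD_k(f_k,\omega).\tag{1}$$
His loss is
$$\ell(f,\omega)=-p(f_0)\big(\nu_0-p(f_0)\big)+\gamma L(1-L)\sum_{k=1}^Kf_k+\gamma\,U(f,\omega)_+ .\tag{2}$$
This is the opposite of the utility in Equation (15) of [11], whose booking coefficient equals $\gamma L(1-L)$. The loss of [11] differs from (2) by a term that does not depend on $f$ and cancels in the regret. For a distribution $P$ on $\mathcal F$, we write $\ell(P,\omega)$ for the mean loss.

A *shortage state* is a state that satisfies Inequality (14) of [11]:
$$\nu_0\ge\gamma+2L\sum_{k=1}^K\nu_k.\tag{3}$$
Our lower bounds use only shortage states. Giving needs $M$ to the other microgrids makes the same inequality hold for the rivals. Our upper bounds hold for all states.

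Inequality (3) gives $U\ge0$ when all forecasts are exact, but not for arbitrary forecasts. We therefore keep the positive part in (2), as the payoffs of [11, Section 5.1] do. Without it, the loss would be separable and uncoupling would cost nothing.

### 2.2 Repeated game setting

Period $t$ has three steps.

1. The provider's strategy selects a distribution $d_t$ on $\mathcal F$, as a function of past forecasts and states.
2. The *environment*, made of the meta-player and the rivals, selects $\omega_t$, possibly at random. It knows the strategy and the past, hence $d_t$.
3. The forecast $f_t$ is drawn from $d_t$ with fresh randomness. Then $f_t$ and $\omega_t$ are revealed.

The external regret is
$$\mathcal R(T)=\sum_{t=1}^T\ell(f_t,\omega_t)-\min_{f\in\mathcal F}\sum_{t=1}^T\ell(f,\omega_t).$$

**Definition 1.** *A strategy is $m$-coupled if every $d_t$ is a mixture of at most $m$ product distributions:*
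$$d_t=\sum_{r=1}^m\lambda_r\bigotimes_{k=0}^Kd_{r,k}.$$
*We let $\rho(K,m)$ be the infimum, over these strategies, of $\limsup_{T}\sup\mathbb E\mathcal R(T)/T$, where the supremum is over environments.*

The index $r$ is the shared signal. Given the signal, the entities draw independently. The weights and the factors may depend arbitrarily on the whole past. The external and internal regret schemes of [11, Section 5], with independent draws by the entities, are 1-coupled. At the other extreme, exponential weights on $\mathcal F$ give $\rho(K,|\mathcal F|)=0$.

### 2.3 Constants and classical inequalities

Let $I(q)=\varphi(\Phi^{-1}(q))$, and set
$$c=L(1-L)h,\qquad w=\frac{bc}{a+Lh},\qquad\theta=\frac cw=\frac{a+Lh}{b}\in(0,1),\qquad\kappa=\frac{\gamma w}{2}\,I(\theta).\tag{4}$$
Raising one forecast by one step costs $\gamma c$. The first step brings $w$ units of energy when the production is $b$ and the rivals forecast $a$.

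The constant $\kappa$ will be exact under the condition
$$\theta\ge\tfrac12\qquad\text{and}\qquad L^2(a+h)\le(1-L)^2a.\tag{5}$$
This holds whenever $b\le2a$ and $L\le\sqrt2-1$. For example, three identical providers with $\mathcal X_e=\{1,2\}$ and $\gamma=0.9$ have $w=1/3$, $\theta=2/3$ and $\kappa\approx0.0545$.

The letters $C,c_0,c_1,\dots$ denote positive constants that depend only on $a,h,N,L$ and the $\gamma_j$. The value of $C$ may change from line to line. We use three classical facts.

**Mean central limit theorem** [8]. Let $Y$ be a sum of independent centred variables, each bounded by $B$ in absolute value, and let $\sigma^2$ be its variance. For every 1-Lipschitz function $g$,
$$|\mathbb Eg(Y)-\mathbb Eg(\sigma Z)|\le CB.\tag{6}$$

**Khintchine's inequality** [16]. For $x\in\mathbb R^d$ and independent uniform signs $\eta_l$,
$$\mathbb E\Big|\sum_l\eta_lx_l\Big|\ge\frac{\|x\|_2}{\sqrt2}\ge\frac{\|x\|_1}{\sqrt{2d}}.\tag{7}$$

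**Newsvendor formula.** Let $\psi_q(x)=x_+-qx$ with $q\in(0,1)$. For $\sigma\ge0$,
$$\min_x\mathbb E\psi_q(x+\sigma Z)=\sigma I(q),\quad\text{attained at }x=\sigma\Phi^{-1}(q).\tag{8}$$
This follows from $\mathbb E(x+Z)_+=x\Phi(x)+\varphi(x)$.

## 3 One period game resolution

The provider will face a dilemma. If his entities randomize independently, his total delivery fluctuates by an amount of order $\sqrt K$. If they are more predictable given the signal, the meta-player creates larger fluctuations by lowering a few well-chosen productions. A forecast vector chosen at random in advance hardly notices these few changes.

### 3.1 Reduction of the provider's loss

Assume $K\ge2\gamma/w$. Fix an integer $s\ge1$ such that $\varepsilon=s/K\le(1-\theta)/2$, and put
$$\beta=1-a/b,\qquad\alpha=1-\beta\varepsilon,\qquad q=\theta/\alpha.$$
Then $\alpha\ge(1+\theta)/2$ and $q\in[\theta,2\theta/(1+\theta)]$. Hence, for a constant $\tau>0$,
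$$\tau|x|\le\psi_q(x)\le|x|,\qquad|I(q)-I(\theta)|\le C\varepsilon.\tag{9}$$

For a set $A$ of $s$ producers, define the state $\omega_A$ by
$$y_k=a,\qquad\nu_k=\begin{cases}a&k\in A,\\ b&k\notin A,\end{cases}\qquad\nu_0=\lceil\alpha K(2Lb+w)\rceil.$$
The rivals thus agree on the lowest forecast, as Corollary 3 of [11] advises. Since $Lb+w=bL(a+h)/(a+Lh)<b$, we have $\nu_0\in\mathcal X_s$. Since $\sum_{k\ge1}\nu_k=\alpha bK$ and $\alpha wK\ge\gamma$, the state $\omega_A$ is a shortage state.

For $k\ge1$, write $f_k=a+hj_k$ and
$$u_k=\frac{j_k(a+Lh)}{a+Lhj_k}.$$
If $j_k\in\{0,1\}$, then $u_k=j_k$. If $j_k\ge1$, then $1\le u_k\le j_k$ and
$$j_k-u_k=\frac{Lhj_k(j_k-1)}{a+Lhj_k}\ge c_1(u_k-1),\qquad c_1=\frac{Lh}{a+Lh}.\tag{10}$$
For $v\in\mathbb R^K$, let
$$F_A(v)=\sum_{k=1}^K(1-\beta\mathbf 1_{k\in A})\,v_k.$$
A random set $A$ of size $s$ is *balanced* if $\mathbb P(k\in A)=s/K$ for every $k$. In that case $\mathbb EF_A(v)=\alpha\sum_kv_k$. We write $\frac12-u$ for the vector with entries $\frac12-u_k$.

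**Lemma 2.** *Let $\ell_0=-\nu_0^2/4+\gamma L(1-L)aK+\gamma cK/2$. For a balanced $A$ and $f\in\mathcal F$, set*
$$\Lambda(f)=\theta\sum_{k=1}^K(j_k-u_k)+\mathbb E\,\psi_q\big(F_A(\tfrac12-u)\big).$$
*Both terms are nonnegative, and*
$$\mathbb E\ell(f,\omega_A)\ge\ell_0+\gamma w\Lambda(f)-C.$$
*If $f_0=\nu_0$, then also $\mathbb E\ell(f,\omega_A)\le\ell_0+\gamma w\Lambda(f)+C$.*

**Proof of Lemma 2.** Equation (1) gives $D_k(f_k,\omega_A)=\nu_k(L+wu_k/b)$. Put $G=F_A(\frac12-u)$ and $e=p(f_0)-\nu_0/2$. Then $U=wG+\zeta-e$, where $\zeta\in[0,\frac12)$ comes from the rounding of $\nu_0$. Therefore
$$\ell(f,\omega_A)=\ell_0+e^2+\gamma w\theta\Big(\sum_kj_k-\frac K2\Big)+\gamma(wG+\zeta-e)_+.$$
The last term differs from $\gamma wG_+$ by at most $\gamma(\frac12+|e|)$. We always have $e^2-\gamma|e|\ge-\gamma^2/4$, and $e=\gamma/2$ when $f_0=\nu_0$. Finally, since $A$ is balanced and $q\alpha=\theta$,
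$$\mathbb EG_+=\mathbb E\psi_q(G)+\theta\Big(\frac K2-\sum_ku_k\Big).$$
Both inequalities follow. □

### 3.2 Optimization of the meta-player's decision

The next lemma lets the meta-player attack all values of the signal at once. It holds for any integers $1\le s\le K/2$.

**Lemma 3.**

*(i) Let $v_1,\dots,v_m\in\mathbb R^K$ and let $\lambda$ be a probability vector. There is a balanced random set $A$ of size $s$ such that*
$$\sum_r\lambda_r\mathbb E|F_A(v_r)|\ge\frac{\beta s}{4K\sqrt m}\sum_r\lambda_r\|v_r\|_1.$$

*(ii) If $A$ is uniform among the sets of size $s$, then $\mathbb E|F_A(v)|\ge\frac{\beta\sqrt s}{4K}\|v\|_1$ for every $v$.*

**Proof of Lemma 3.** Draw $2s$ distinct indices $k_1,k_1',\dots,k_s,k_s'$ uniformly. Put $\partial_lv=v_{k_l}-v_{k_l'}$, and let $\bar v$ be the average entry of $v$. Then
$$\mathbb E|\partial_lv|\ge\frac1{K^2}\sum_{k,k'}|v_k-v_{k'}|\ge\frac1K\sum_k|v_k-\bar v|\ge\frac{\|v\|_1}K-|\bar v|.\tag{11}$$
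For any balanced $A$, the identity $\mathbb EF_A(v)=\alpha K\bar v$ and the bound $\alpha\ge\frac12$ give
$$|\bar v|\le\frac2K\,\mathbb E|F_A(v)|\le\frac1s\,\mathbb E|F_A(v)|.\tag{12}$$
For $\eta\in\{\pm1\}^s$, let $A(\eta)$ contain $k_l$ when $\eta_l=1$, and $k_l'$ otherwise. Then $F_{A(-\eta)}(v)-F_{A(\eta)}(v)=\beta\sum_l\eta_l\partial_lv$, so
$$\tfrac12|F_{A(\eta)}(v)|+\tfrac12|F_{A(-\eta)}(v)|\ge\frac\beta2\Big|\sum_l\eta_l\partial_lv\Big|.\tag{13}$$

(i) Given the indices, choose $\eta$ to maximize $\sum_r\lambda_r|\sum_l\eta_l\partial_lv_r|$. Let $A$ be $A(\eta)$ or $A(-\eta)$, according to a fair coin. Each drawn index then lies in $A$ with conditional probability $\frac12$, so $A$ is balanced.

For every $\eta'\in\{\pm1\}^m$, the maximum is at least
$$\max_\eta\sum_{r,l}\eta_r'\lambda_r\eta_l\,\partial_lv_r=\sum_l\Big|\sum_r\eta_r'\lambda_r\partial_lv_r\Big|.$$
Averaging over $\eta'$ and using (7), the maximum is at least $(2m)^{-1/2}\sum_{l,r}\lambda_r|\partial_lv_r|$.

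Write $J=\sum_r\lambda_r\mathbb E|F_A(v_r)|$ and $\Delta=\sum_r\lambda_r\|v_r\|_1/K$. Inequalities (11)–(13) give
$$J\ge\frac{\beta s}{2\sqrt{2m}}\Big(\Delta-\frac Js\Big).$$
Since $2\sqrt2+1<4$, this yields $\Delta\le4J\sqrt m/(\beta s)$.

(ii) Take $\eta$ uniform, so that $A(\eta)$ is uniform. Define $J$ and $\Delta$ as above for the single vector $v$. Applying (7) directly to (13) gives $J\ge\frac{\beta\sqrt s}{2\sqrt2}(\Delta-J/s)$. Hence $\Delta\le4J/(\beta\sqrt s)$. □

**Proposition 4.** *There are constants $c_0,C$ with the following property. For $1\le m\le c_0K$, there is a distribution $P^*$ on $\mathcal F$ such that, whenever*
$$d=\mu d'+(1-\mu)d''$$
*with $\mu\in[0,1]$, $d'$ a mixture of at most $m$ product distributions and $d''$ any distribution, some random shortage state $\omega$ satisfies*
$$\mathbb E\big[\ell(d,\omega)-\ell(P^*,\omega)\big]\ge\big(\mu\kappa-C(m/K)^{1/6}\big)\sqrt K.$$
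*This state has the form $\omega_A$, and $|A|$ depends only on $K$ and $m$.*

**Proof of Proposition 4.** See the Appendix.

## 4 Distributed learning game

### 4.1 Analysis of the regret lower bound

**Theorem 5.** *Let $m\le c_0K$. For every $m$-coupled strategy, there is an environment such that, for all $T$,*
$$\mathbb E\mathcal R(T)\ge\big(\kappa-C(m/K)^{1/6}\big)\sqrt K\;T.$$
*This environment uses only shortage states, with constant needs and constant rival forecasts. In particular, if $m/K$ is below a positive constant, no $m$-coupled strategy is Hannan consistent.*

**Proof of Theorem 5.** At period $t$, the meta-player draws the state given by Proposition 4 for $d=d_t$ and $\mu=1$. The distribution $P^*$ is the same at every period, and
$$\min_f\sum_t\ell(f,\omega_t)\le\sum_t\ell(P^*,\omega_t).$$
Summing conditional expectations gives the bound.

The ratio $\mathcal R(T)/T$ is bounded. By Fatou's lemma, $\limsup_T\mathcal R(T)/T\le0$ almost surely would imply $\limsup_T\mathbb E\mathcal R(T)/T\le0$. This proves the last claim. □

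### 4.2 Analysis of the regret upper bounds

We first give an uncoupled strategy. Let $\chi_t=\mathbf 1\{U(f_t,\omega_t)>0\}$ indicate that the provider is penalized at period $t$. The entities are charged the convex losses
$$g_{0,t}(x)=\big(\gamma\chi_t-p(x)\big)\big(\nu_{0,t}-p(x)\big),\qquad g_{k,t}(x)=\gamma L(1-L)x-\gamma\chi_tD_k(x,\omega_t)\quad(k\ge1).$$
Let $\hat g_{k,t}$ be the piecewise linear interpolation of $g_{k,t}$ between the points of entity $k$'s grid. It is also convex.

> **Uncoupled Learning Algorithm with Biased Rounding** (parameter $z\ge0$)
>
> *Initialization.* Each entity $k$ picks a point $x_k$ in the interval spanned by its grid.
>
> *Period $t$.*
>
> 1. For $k\ge1$, write $x_k=a+h(n_k+\xi_k)$ with $n_k\in\{0,\dots,N-1\}$ and $\xi_k\in[0,1]$. Let $V=\big(\sum_{k\ge1}\xi_k(1-\xi_k)\big)^{1/2}$.
> 2. If $V>z$, set $\tilde\xi_k=\xi_k-z\xi_k(1-\xi_k)/V$. Otherwise set $\tilde\xi_k=\xi_k$.
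> 3. Entity $k\ge1$ forecasts $a+h(n_k+X_k)$, where $X_k$ is Bernoulli with mean $\tilde\xi_k$. Entity $0$ rounds $x_0$ at random to an adjacent integer, with mean $x_0$. All draws are independent.
> 4. Each entity subtracts from $x_k$ a subgradient of $\hat g_{k,t}$ at $x_k$, multiplied by $t^{-1/2}$, and projects back onto its interval.

The number $V$ is a function of the past, so this strategy is 1-coupled. It takes $O(K)$ arithmetic operations per period.

**Theorem 6.** *Under Condition (5), the algorithm with $z=\Phi^{-1}(\theta)$ satisfies, in every environment,*
$$\mathbb E\mathcal R(T)\le(\kappa\sqrt K+C)\,T+CK^2\sqrt T.$$
*Without Condition (5), the choice $z=0$ gives the same bound with $C$ in place of $\kappa$.*

**Proof of Theorem 6.** See the Appendix.

With a large signal, the provider can instead imitate exponential weights on the whole of $\mathcal F$. The resulting strategy is not computationally efficient.

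**Theorem 7.** *For all $K,m\ge1$, we have $\rho(K,m)\le CK/\sqrt m$.*

**Proof of Theorem 7.** See the Appendix.

### 4.3 Value of the shared signal

**Corollary 8.** *Let $K\to\infty$. The smallest $m$ for which $\rho(K,m)\le\kappa\sqrt K/2$ is $\Theta(K)$. Moreover, under Condition (5),*
$$\frac{\rho(K,m)}{\sqrt K}\longrightarrow\begin{cases}\kappa&\text{if }m/K\to0,\\[2pt]0&\text{if }m/K\to\infty.\end{cases}$$

**Proof of Corollary 8.** Combine Theorems 5, 6 and 7 with $0\le\rho(K,m)\le\rho(K,1)$. Nonnegativity follows by considering a constant state. □

The entities can also save their shared bits and spend them in selected periods. Say that a strategy *uses $B$ bits per period* if each $d_t$ is a finite mixture of product distributions whose weights have entropy $H_t$ bits, with $H_1+\dots+H_T\le BT$ for every $T$ and every history. Define $\bar\rho(K,B)$ as in Definition 1, with the infimum taken over these strategies.

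**Corollary 9.** *Under Condition (5), for every fixed $\delta\ge0$,*
$$\lim_{K\to\infty}\frac{\bar\rho(K,\delta\log_2K)}{\sqrt K}=(1-\delta)_+\,\kappa.$$

**Proof of Corollary 9.** Let $B=\delta\log_2K$.

For the lower bound, take $m=\lfloor K/\ln K\rfloor$. At most $m$ components of $d_t$ have weight at least $1/m$. By the definition of entropy, the other components have total weight at most $H_t/\log_2m$. Proposition 4 therefore applies with $\mu\ge1-H_t/\log_2m$. Summing as in Theorem 5 gives
$$\frac{\bar\rho(K,B)}{\sqrt K}\ge\kappa\Big(1-\frac B{\log_2m}\Big)-C\Big(\frac mK\Big)^{1/6}\longrightarrow\kappa(1-\delta).$$
We also have $\bar\rho\ge0$.

For the upper bound, take $m=\lceil K\ln K\rceil$ and $\delta'=\min\{1,B/\log_2m\}$. Run the strategy of Theorem 7 on the periods $t$ with $\lfloor\delta't\rfloor>\lfloor\delta'(t-1)\rfloor$, and that of Theorem 6 on the other periods. This uses $B$ bits per period. The regret is at most the sum of the regrets on the two subsequences, so
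$$\bar\rho(K,B)\le(1-\delta')(\kappa\sqrt K+C)+CK/\sqrt m.$$
Since $\delta'\to\min\{1,\delta\}$, the claim follows. □

## 5 Polynomial time learning

By Theorem 7, distributions with about $K\ln K$ atoms already give a regret of $o(\sqrt K)$ per period. Storage is therefore not the obstacle to improving on uncoupled entities. The next result shows that computation is an obstacle, even when Nature does not react to the provider.

**Theorem 10.** *Assume that $a,h,L$ and the $\gamma_j$ are rational. There is a constant $c_2>0$ with the following property. Let $T=T(K)$ be a polynomial with positive integer values. Suppose that a randomized learner, with arbitrary coupling, runs in time polynomial in $K$ and satisfies*
$$\mathbb E\mathcal R(T)\le c_2\sqrt K\;T$$
*for all large $K$ and all i.i.d. sequences of shortage states. Then NP ⊆ BPP.*

**Proof of Theorem 10.** See the Appendix.

The algorithm of Theorem 6 has regret $O(\sqrt K)$ per period at horizon $K^3$. It therefore matches this barrier up to a constant factor.

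## 6 Conclusion

For large $K$, the Hannan consistency on which [11] relies is lost when a provider is split into uncoupled entities facing a non-oblivious meta-player. Under Condition (5), the best update rules have a regret of $(\kappa+o(1))\sqrt K$ per period. A shared signal with $o(K)$ values does not change this constant, whereas a signal with many more than $K$ values brings it to zero. Unless NP ⊆ BPP, a well-designed splitting is nevertheless optimal, up to a constant factor, among polynomial time learners.

The lower bounds are asymptotic in $K$ and make no claim about the two-producer experiment of [11]. We have not determined the constant outside Condition (5), the limit of $\rho(K,m)/\sqrt K$ when $m/K$ tends to a positive number, or whether the rate $K/\sqrt m$ is tight for $m\gg K$.

## Appendix

### Proof of Proposition 4

Take $s=\lceil m^{1/3}K^{2/3}\rceil$, so that
$$(m/K)^{1/3}\le\varepsilon\le2(m/K)^{1/3}.$$
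If $c_0$ is small enough, then $1\le m\le c_0K$ implies both $\varepsilon\le(1-\theta)/2$ and $K\ge2\gamma/w$. Section 3.1 then applies.

*The comparator.* Under $P^*$, let $f_0=\nu_0$ and let $(j_k)$ be uniform among the binary vectors with $\lfloor K/2\rfloor$ ones. Thus $u=j$.

For a fixed set $A$, the variable $F_A(\frac12-u)$ has mean $\alpha(K/2-\lfloor K/2\rfloor)\in[0,\frac12]$. It equals a constant plus $\beta\sum_{k\in A}u_k$. This sum is hypergeometric, with variance at most $s/4$. Hence
$$\mathbb E|F_A(\tfrac12-u)|\le\frac{1+\sqrt s}2\le\sqrt s.$$
By Lemma 2 and (9), every balanced $A$ satisfies
$$\mathbb E\ell(P^*,\omega_A)\le\ell_0+C\sqrt{\varepsilon K}.\tag{14}$$

*The state.* Write $d'=\sum_r\lambda_r\bigotimes_kd_{r,k}$. Let $v_{r,k}$ be the mean of $\frac12-u_k$ under $d_{r,k}$, and let $A$ be given by Lemma 3(i) for the vectors $v_r$. Set
$$\Delta=\frac1K\sum_r\lambda_r\|v_r\|_1,\qquad\mathcal E=\mathbb E\,\psi_q\big(F_A(\tfrac12-u)\big),$$
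where the forecast has law $d'$ and is independent of $A$. We bound $\mathcal E$ from below in two ways.

*The cost of predictability.* Given $r$ and $A$, the variable $F_A(\frac12-u)$ has mean $F_A(v_r)$. By (9), Jensen's inequality and Lemma 3(i),
$$\mathcal E\ge\tau\sum_r\lambda_r\mathbb E|F_A(v_r)|\ge\frac{\tau\beta s}{4\sqrt m}\,\Delta.\tag{15}$$

*The cost of independence.* Since $u_k\in\{0\}\cup[1,N]$, we have $u_k^2\ge u_k$. Its variance under $d_{r,k}$ is therefore at least
$$\big(\tfrac14-v_{r,k}^2\big)_+\ge\tfrac14-\tfrac12|v_{r,k}|.$$
Given $r$ and $A$, the variable $F_A(\frac12-u)$ is a sum of independent terms, each with range at most $N$. Keeping only the indices outside $A$, its variance satisfies
$$\sigma_{r,A}^2\ge\frac K4\Big(1-\varepsilon-\frac{2\|v_r\|_1}K\Big).$$
Since $\sqrt{x_+}\ge x$ for $x\le1$, it follows that $\sigma_{r,A}\ge\frac{\sqrt K}2(1-\varepsilon-2\|v_r\|_1/K)$. Apply (6) and (8) conditionally on $r$ and $A$, and average. This gives
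$$\mathcal E\ge\frac{\sqrt K}2\,I(q)\,(1-\varepsilon-2\Delta)-C.\tag{16}$$

*Combination.* If $\mathcal E\le\sqrt K$, then (15) gives $\Delta\le C\sqrt{m/K}/\varepsilon$. Inequalities (16) and (9) then yield
$$\mathcal E\ge\frac{\sqrt K}2I(\theta)-C\sqrt K\Big(\varepsilon+\frac{\sqrt{m/K}}\varepsilon\Big)-C.\tag{17}$$
If $\mathcal E>\sqrt K$, then (17) holds trivially, because $I(\theta)<1$.

Both terms of $\Lambda$ are nonnegative, so the mean of $\Lambda$ under $d$ is at least $\mu\mathcal E$. Combining Lemma 2, (14) and (17), and using $\varepsilon K\ge1$, we get
$$\mathbb E\big[\ell(d,\omega_A)-\ell(P^*,\omega_A)\big]\ge\sqrt K\Big(\mu\kappa-C\sqrt\varepsilon-C\frac{\sqrt{m/K}}\varepsilon\Big).$$
With our choice of $s$, both error terms are $O((m/K)^{1/6})$. □

### Proof of Theorem 6

*Reduction to the rounding error.* We have $\chi_tU\le U_+$ for every real $U$, with equality at $U=U(f_t,\omega_t)$. Therefore
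$$\sum_{k=0}^Kg_{k,t}(f_k)\le\ell(f,\omega_t)\quad\text{for all }f\in\mathcal F,\qquad\text{with equality at }f=f_t.$$

On any sequence of convex $G$-Lipschitz functions over an interval of length $R$, projected subgradient descent with steps $t^{-1/2}$ has regret at most $(R^2+G^2)\sqrt T$ [18]. This bound is pathwise, so the dependence of $\chi_t$ on the current draw does not matter. Here $R,G\le CK$ for entity $0$, and $R,G\le C$ for the others. Writing $x_{k,t}$ for the iterates, we obtain
$$\mathcal R(T)\le\sum_{t=1}^T\sum_{k=0}^K\big[g_{k,t}(f_{k,t})-\hat g_{k,t}(x_{k,t})\big]+CK^2\sqrt T.\tag{18}$$
Fix a period, condition on the past and on $\omega_t$, and drop the index $t$.

*Entity 0.* The part of $g_0$ that does not contain $\chi$ contributes zero in expectation, because the rounding is unbiased and the interpolation is linear between adjacent integers. The remaining part contributes $\gamma\chi(x_0-f_0)/2\le\gamma/2$.

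*The other entities.* Let $w_k\ge0$ be the increase of $D_k$ between the grid points $a+hn_k$ and $a+h(n_k+1)$. Let $\bar w\le b$ be the largest such increase over all steps and all states. Then
$$\sum_{k\ge1}\big[g_k(f_k)-\hat g_k(x_k)\big]=\gamma\sum_k(c-\chi w_k)(X_k-\xi_k)\le\gamma c\sum_k(X_k-\xi_k)+\gamma\Big(\sum_kw_k(\xi_k-X_k)\Big)_+.\tag{19}$$

Let $S=\sum_k(\xi_k-\tilde\xi_k)$. In both cases of step 2, we have $0\le\tilde\xi_k\le\xi_k$ and $zV-z^2\le S\le zV$. The first term on the right of (19) thus has mean $-\gamma cS\le-\gamma czV+C$.

The sum inside the positive part has mean at most $\bar wzV$. Its variance is at most
$$\bar w^2\sum_k\tilde\xi_k(1-\tilde\xi_k)\le\bar w^2(V^2+S)\le\bar w^2(V+z)^2.$$
The quantity $\mathbb E(x+\sigma Z)_+$ is nondecreasing and 1-Lipschitz in each of $x$ and $\sigma\ge0$. By (6), the expectation of (19) is therefore at most
$$\gamma V\big[\bar w\,\mathbb E(z+Z)_+-cz\big]+C,\qquad\text{where }V\le\sqrt K/2.\tag{20}$$
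For $z=0$, this is at most $C\sqrt K$, which proves the second claim.

*The exact constant.* The increase of $D_k$ between $x$ and $x+h$ equals
$$\frac{\nu_k\,c\,y_k}{\big(Lx+(1-L)y_k\big)\big(L(x+h)+(1-L)y_k\big)}.$$
It is largest at $\nu_k=b$ and $x=a$. Its reciprocal is then proportional to
$$\frac{L^2a(a+h)}{y_k}+L(1-L)(2a+h)+(1-L)^2y_k.$$
Under Condition (5), this is nondecreasing for $y_k\ge a$. The largest increase thus occurs at $y_k=a$, and $\bar w=w$.

Condition (5) also makes $z=\Phi^{-1}(\theta)$ nonnegative. By (8), the bracket in (20) equals $w\,\mathbb E\psi_\theta(z+Z)=wI(\theta)$. Hence (20) is at most $\kappa\sqrt K+C$, and (18) completes the proof. □

### Proof of Theorem 7

If $m<2(M+1)$, then $m\le CK$, and Theorem 6 gives $\rho(K,m)\le C\sqrt K\le CK/\sqrt m$. Assume now that $m\ge2(M+1)$.

We claim that every distribution $P$ on $\mathcal F$ has an approximation $P'$, with at most $m$ atoms, such that
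$$\ell(P',\omega)\le\ell(P,\omega)+CK/\sqrt m\qquad\text{for all }\omega.\tag{21}$$

For each $x\in\mathcal X_s$ with $P_x=P(f_0=x)>0$, draw $m_x=\lceil mP_x/2\rceil$ forecasts from $P(\cdot\mid f_0=x)$, and give each the weight $P_x/m_x$. All draws are independent. This produces at most $m/2+M+1\le m$ forecasts $f^r$. Their weights satisfy $\lambda_r\le2/m$, so $\sum_r\lambda_r^2\le2/m$. Let $P'$ be the resulting distribution.

The first term of (2) has the same mean under $P'$ and under $P$, because $f_0$ has the same law. The second term does not depend on $\omega$ and is estimated without bias. Only the penalty remains. Let $\eta_r$ be independent uniform signs. Symmetrization, followed by the contraction principle for the 1-Lipschitz map $x\mapsto x_+$ [3, Chapter 11], gives
$$\mathbb E\sup_\omega\big[\ell(P',\omega)-\ell(P,\omega)\big]\le2\gamma\,\mathbb E\sup_\omega\sum_r\eta_r\lambda_rU(f^r,\omega)_+\le2\gamma\,\mathbb E\sup_\omega\sum_r\eta_r\lambda_rU(f^r,\omega).$$

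Now write
$$U(f,\omega)=\nu_0-p(f_0)-\sum_{k=1}^K\sum_{x\in\mathcal X_e}D_k(x,\omega)\mathbf 1\{f_k=x\},$$
where $0\le\nu_0\le M$ and $0\le D_k\le b$. By the Cauchy–Schwarz inequality, every function $g$ on $\mathcal F$ satisfies $\mathbb E|\sum_r\eta_r\lambda_rg(f^r)|\le\|g\|_\infty\sqrt{2/m}$. The preceding bound is therefore at most
$$2\gamma\Big(M+\frac{M+\gamma}2+K(N+1)b\Big)\sqrt{2/m}\le\frac{CK}{\sqrt m}.$$
Some realization of $P'$ thus satisfies (21). We fix one for each $P$.

Let $P_t$ be the exponential weights distribution on $\mathcal F$, with learning rate $t^{-1/2}$. It depends only on past states. It satisfies $\sum_t\ell(P_t,\omega_t)\le\min_f\sum_t\ell(f,\omega_t)+o(T)$, uniformly over sequences of states [6, Chapter 2]. A point mass is a product distribution, so the strategy $d_t=P_t'$ is $m$-coupled. Summing (21) completes the proof. □

### Proof of Theorem 10

We use the hardness of set splitting due to Guruswami [10], in the form of [15, Lemma 3.2]. An instance is a family of four-element subsets of $\{1,\dots,n\}$, in which each element lies in at most three sets. For an absolute constant $c_3>0$, it is NP-hard to distinguish between the following cases.

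- **Yes:** some $x\in\{\pm1\}^n$ sums to zero on every set.
- **No:** every $x\in\{\pm1\}^n$ has a nonzero sum on at least a fraction $c_3$ of the sets.

Delete unused elements, so that there are at least $n/4$ sets. Let $Q=\lceil2/(1-\theta)\rceil$. By taking disjoint copies, we may assume that $n$ is large and divisible by $2Q$. Each set meets at most eight others. We can therefore colour the sets greedily with nine colours, so that sets of the same colour are disjoint.

*The distribution of states.* Create $K=2n$ producers: one for each element $k$, and a twin $\bar k$. For each colour, partition the producers into $K/4$ blocks of size four. The blocks are:

- the sets of that colour;
- the twin copies of these sets;
- blocks $\{k,\bar k,k',\bar k'\}$, obtained by pairing the elements that the colour does not cover. There is an even number of such elements.

Choose a colour uniformly, and let $A$ be the union of a uniformly chosen family of $K/(4Q)$ of its blocks. Then $A$ is balanced, with $\varepsilon=1/Q\le(1-\theta)/2$, so Lemma 2 applies. The states are independent copies of $\omega_A$.

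*Yes instances.* Take $f_0=\nu_0$, $j_k=(1+x_k)/2$ and $j_{\bar k}=1-j_k$. Every block contains exactly two ones. The coefficients of $F_A$ are constant on the blocks of the chosen colour, so $F_A(\frac12-u)=0$. Thus $\Lambda(f)=0$, and
$$\mathbb E\ell(f,\omega_A)\le\ell_0+C.\tag{22}$$

*No instances.* Let $f$ be arbitrary. Put $u_k'=\min\{u_k,1\}\in\{0,1\}$ and $v=\frac12-u'$. At least $c_3n/4$ sets have a sum of $v$ of absolute value at least $1$. Some colour contains at least $c_3K/72$ of them.

Apply Lemma 3(ii) to the vector of block sums of $v$ for this colour, in dimension $K/4$ and with sets of size $K/(4Q)$. Since the colour is chosen with probability $1/9$,
$$\mathbb E|F_A(\tfrac12-u')|\ge\frac19\cdot\frac{\beta\sqrt{K/(4Q)}}{K}\cdot\frac{c_3K}{72}=c_4\sqrt K.$$
Moreover, $|F_A(\frac12-u)-F_A(\frac12-u')|\le\|u-u'\|_1$. Inequalities (9) and (10) now give
$$\Lambda(f)\ge\theta c_1\|u-u'\|_1+\tau\,\mathbb E|F_A(\tfrac12-u)|\ge\min\{\theta c_1,\tau\}\,c_4\sqrt K.$$
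Define $c_2=\gamma w\min\{\theta c_1,\tau\}c_4/3$. By Lemma 2,
$$\mathbb E\ell(f,\omega_A)\ge\ell_0+3c_2\sqrt K-C\qquad\text{for every }f.\tag{23}$$

*The decision procedure.* Run the learner for $T(K)$ periods on these states. On a Yes instance, its regret guarantee and (22) bound its expected average loss by $\ell_0+c_2\sqrt K+C$. On a No instance, each state is independent of the current forecast, so (23) makes its expected average loss at least $\ell_0+3c_2\sqrt K-C$.

The losses and $\ell_0$ are computable in polynomial time and are bounded by $CK^2$ in absolute value. The states can be sampled in polynomial time, up to an exponentially small error. By Hoeffding's inequality, polynomially many independent runs estimate the expected average loss within $1$, with probability at least $2/3$. For large $K$, this separates the two cases. Hence NP ⊆ BPP. □
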